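# Ratio-of-Uniforms Sampling with n Triangles: Optimal Rates for the Cauchy and Normal Distributions

Claude

*Autonomous unpublished manuscript*

A ratio-of-uniforms generator whose envelope and squeeze have $n$ segments typically evaluates the density with a probability $\varrho$ of order $n^{-2}$. We ask how small $\varrho$ can become when the table may hold any $n$ triangles. The answer is $\exp(-\Theta(\sqrt{n\log n}))$ for the Cauchy distribution, and $\exp(-\Theta(n^{1/3}\log^{2/3}n))$ for the normal and exponential distributions. The generators that attain these rates are exact in real arithmetic. They take constant expected time and $1+o(1)$ uniform random numbers per variate, but their set-up uses Taylor coefficients of the density. The lower bounds hold for overlapping triangles and for approximate generators as well.

Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

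General Terms: Algorithms, Theory

Additional Key Words and Phrases: ratio of uniforms, squeeze, polygonal approximation, lower bound, rational approximation

## 1. INTRODUCTION

Many fast generators for continuous distributions trade memory for time. A table describes a simple function just below the density, and only the remaining gap calls for expensive work. Transformed density rejection [Gilks and Wild 1992; Hörmann 1995] is a standard example; Hörmann, Leydold, and Derflinger [2004] survey others. A geometric source of such tables is the following result.

THEOREM 1 (KINDERMAN AND MONAHAN 1977). *Let $g\ge0$ have a finite positive integral. If $(V,U)$ is a uniform point of*
$$\mathcal A_g=\{(v,u):0<u\le\sqrt{g(v/u)}\},$$
*then the density of $V/U$ is proportional to $g$.*

For convex $\mathcal A_g$, Leydold [1999] places the boundary between an inscribed squeeze polygon and a circumscribed envelope. The squeeze is cut into triangles with a vertex at the origin. In such a triangle the ratio $V/U$ needs only one uniform random number and is accepted at once. With $n$ well-placed construction points, the probability of missing the squeeze is $\varrho=O(n^{-2})$. This is the classical order of polygonal approximation of smooth convex sets [McClure and Vitale 1975].

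Later triangle schemes also anchor their triangles at the origin [Martino and Míguez 2011; Rincón and Delgadillo 2026]. In the second of these, the triangular cover of the Cauchy region has rejection probability $1-\frac{\pi}{2n}\cot\frac{\pi}{2n}$, again of order $n^{-2}$. Numerical inversion with polynomial pieces of fixed degree [Derflinger, Hörmann, and Leydold 2010] reaches higher powers of $1/n$, but is approximate.

We start from Leydold's observation that only the ratio of the coordinates matters inside the squeeze. It follows that the squeeze need not lie in $\mathcal A_g$, or resemble it. It only has to carry no more mass than $\mathcal A_g$ along each ray. We obtain the following results.

—If the squeeze triangles all have a vertex at the origin, or if they lie in $\mathcal A_g$ without overlap, the order $n^{-2}$ cannot be improved. This holds whenever $g^{-1/2}$ has a continuous positive second derivative on some interval.

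—With $n$ arbitrary triangles, the smallest possible $\varrho$ for the Cauchy density is $\exp(-\Theta(\sqrt{n\log n}))$.

—For densities $e^{-Q}$ on the line or half-line, with $Q$ a polynomial, it is $\exp(-\Theta(n^{1/3}\log^{2/3}n))$. This includes the normal and exponential densities.

—For a class of analytic densities with convex $\mathcal A_g$ it is at most $\exp(-c(n\log n)^{1/3})$. The class contains the gamma, beta, $t$ and $F$ densities with convex $\mathcal A_g$.

—All three upper bounds are attained with non-overlapping triangles and $1+O(n^{-1/12})$ uniform random numbers per variate on average.

Filling a density with a mixture of cheap overlapping components is an old idea; see Marsaglia and Bray [1964]. The mass of a set along rays is a chord function in the sense of geometric tomography [Gardner 2006]. Stretched-exponential rates are familiar from rational approximation near a singularity [Newman 1964]. Here they occur even for the Cauchy density, whose region is a half disc, because every triangle has to carry positive mass.

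Section 2 describes the generator and section 3 proves the barrier $n^{-2}$. Section 4 constructs the new tables, and section 5 proves the matching lower bounds. Section 6 comments on the set-up. Throughout, arithmetic on real numbers is exact. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $g$ in the theorems, and they are absolute in the lemmas.

## 2. THE METHOD

### Profiles

All triangles are bounded and lie in the half-plane $u\ge0$. The *profile* of a set $Z$ in this half-plane is
$$s_Z(x)=\int_0^\infty \mathbf 1_Z(xu,u)\,2u\,du .$$
The substitution $v=xu$ shows that $\int s_Z=2|Z|$, and that $V/U$ has density $s_Z/(2|Z|)$ when $(V,U)$ is uniform in $Z$. The profile of $\mathcal A_g$ is $g$.

For a finite family $S$ of triangles, $s_S$ is the sum of their profiles and $|S|$ is the sum of their areas. Overlaps are allowed.

For $a,h>0$, the linear map $(v,u)\mapsto\sqrt a\,(x_0u+hv,u)$ changes a profile $s(x)$ into $a\,s((x-x_0)/h)$. We may therefore shift and rescale freely. In particular, attaching arbitrary positive weights to the triangles would add no generality.

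### Tables of triangles

A *table of size $n$* for $g$ is a pair of families $S$ (squeeze) and $O$ (outer part), with at most $n$ triangles altogether, such that
$$s_S\le g\le s_S+s_O\qquad\text{almost everywhere.}\tag{1}$$
We put $\varrho=|O|/(|S|+|O|)$, and we write $\varrho_n^*(g)$ for the infimum of $\varrho$ over all tables of size $n$. Leydold's polygons form a table with at most two triangles per segment, and for them this is his ratio $\varrho$.

**Algorithm** `trou`

**Require:** function $g$; table $(S,O)$

1: **loop**
2: Select a triangle of $S$ or $O$ with probability proportional to its area.
3: Generate $X=V/U$ for a uniform point $(V,U)$ of this triangle.
4: **if** the triangle belongs to $S$ **then return** $X$.
5: Generate $W\sim U(0,1)$.
6: **if** $W s_O(X)\le g(X)-s_S(X)$ **then return** $X$.

The values returned in one pass have density proportional to $s_S+(g-s_S)=g$, so the algorithm is exact. The expected number of evaluations of $g$ per variate is $|O|/|\mathcal A_g|$, which lies between $\varrho$ and $\varrho/(1-\varrho)$. By (1),
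$$\int|g-s_S|\le\frac{\varrho}{1-\varrho}\int g.\tag{2}$$

### Expected number of uniform random numbers

Call a triangle *central* if the origin is one of its vertices. As in Leydold [1999], step 2 uses a guide table, and its random number is rescaled and used again in step 3. Step 3 then needs no further random number for a central triangle, and one for any other triangle. If $S'$ consists of the non-central triangles of $S$, the expected number of uniform random numbers per variate is at most
$$1+\frac{|S'|+3|O|}{|\mathcal A_g|}.\tag{3}$$
Steps 2–4 take constant expected time. Step 6 takes one evaluation of $g$ and $O(n)$ operations. Hence the expected time per variate is bounded as soon as $\varrho=O(1/n)$.

### Knots

Every vertex $(v,u)$ with $u>0$ gives a *knot* $v/u$. Counted with multiplicity, $n$ triangles have at most $3n$ knots.

A line that avoids the origin has the form $u=1/\ell(v/u)$ with an affine function $\ell$. Consider one triangle and a bounded open interval $I$ containing none of its knots. The rays over $I$ all meet the same edges. Thus on $I$ the profile of the triangle is one of
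$$0,\qquad \ell_1^{-2},\qquad \ell_1^{-2}-\ell_2^{-2},\tag{4}$$
where $\ell_1,\ell_2$ are affine and $0<\ell_1\le\ell_2$ on the closure of $I$. For a central triangle only the first two forms occur.

## 3. CENTRAL AND INSCRIBED SQUEEZES

Leydold's squeeze consists of central triangles, and it is inscribed in $\mathcal A_g$. Either property alone limits the rate.

THEOREM 2. *Suppose that on some compact interval $J$ of positive length, $g$ is positive and twice continuously differentiable with $(g^{-1/2})''>0$. Let $S$ be a family of $n$ triangles that are all central, or that have disjoint interiors contained in $\mathcal A_g$. Then $\int|g-s_S|\ge c\,n^{-2}$.*

PROOF. The knots cut $J$ into at most $3n+1$ intervals. By Hölder's inequality it suffices to prove $\int_I|g-s_S|\ge c|I|^3$ for each of them. This is clear if $s_S=0$ on $I$.

Otherwise, suppose first that the triangles are central. Then $s_S^{-1/2}=(\sum_i\ell_i^{-2})^{-1/2}$ is concave on $I$, because power means of negative order are concave. Write $I=(a,a+3h)$ and $\psi=g^{-1/2}-s_S^{-1/2}$. For $a<x<a+h$,
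$$\psi(x)-2\psi(x+h)+\psi(x+2h)\ge ch^2 .$$
So $|\psi|\ge ch^2$ at one of these three points. Since $g$ is bounded away from zero on $J$, also $|g-s_S|\ge ch^2$ at that point. Integration over $x$ gives the claim.

In the second case the edges over $I$ do not cross. One of them, $u=1/\ell(x)$, is outermost, and $s_S\le\ell^{-2}\le g$ on $I$. Apply the same argument to $\ell^{-2}$. □

The theorem applies to the Cauchy, normal and exponential densities. By (2), Leydold's order is optimal for them within both classes of tables.

## 4. CONSTRUCTION OF THE TRIANGLES

### Needles

For $|t|\le\frac12$ and $\sigma=\pm1$, let
$$\kappa_{t,\sigma}(x)=\frac{1+\sigma x}{(1-tx)^3}.$$
On $[-1,1]$ we have $0\le\kappa_{t,\sigma}\le16$. Given $w>0$ and a large $\Lambda$, put
$$\ell_1(x)=\frac{1-tx}{\Lambda},\qquad \ell_2(x)=\ell_1(x)+\frac{w(1+\sigma x)}{2\Lambda^3}.$$
The set $\{(xu,u):|x|\le1,\ 1/\ell_2(x)\le u\le1/\ell_1(x)\}$ is a triangle, since $\ell_1=\ell_2$ at $x=-\sigma$. We call it a *needle*.

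As $\Lambda\to\infty$, its profile $\ell_1^{-2}-\ell_2^{-2}$ tends to $w\kappa_{t,\sigma}$ uniformly on $[-1,1]$. For large $\Lambda$ the needle lies in the strip $\Lambda/2\le u\le2\Lambda$. Thus every finite positive combination of the $\kappa_{t,\sigma}$ can be approximated arbitrarily well by disjoint needles in the region $u>1$, with one needle per term.

The next lemma shows that such combinations can match many Taylor coefficients. Its proof uses the usual duality for moment problems [Karlin and Studden 1966]. We also need Bernstein's bound on ellipses [Borwein and Erdélyi 1995]. A polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(b+\sqrt{1+b^2})^m\le e^{bm}$ in the ellipse with foci $\pm1$ and semi-minor axis $b$. This ellipse contains the disc $|z|\le b$.

LEMMA 1. *Let $\varphi$ be analytic on $|z|\le R$ and real on the real axis, with $\varphi(0)=1$ and $|\varphi|\le M$. Let the integer $m\ge1$ satisfy $16Me^{4m/R}\le R$. Then some convex combination of $m+1$ functions $\kappa_{t,\sigma}$ differs from $\varphi$ by at most $Cm^22^{-m}$ on $[-1,1]$.*

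PROOF. We first find a convex combination with the same Taylor coefficients as $\varphi$ up to order $m$. All the functions have constant term $1$, so their coefficient vectors lie in an affine space of dimension $m$. By Carathéodory's theorem it is enough to show that the vector of $\varphi$ lies in the convex hull of the vectors of the $\kappa_{t,\sigma}$.

Suppose it does not. The hull is compact, so there is a real functional $\lambda(\sum a_jx^j)=\sum_{j=0}^m\lambda_ja_j$ with $\lambda(\varphi)<0$ and $\lambda(\kappa_{t,\sigma})\ge0$ for all $t,\sigma$. Put
$$P(t)=\lambda\big((1-tx)^{-2}\big)=\sum_{j=0}^m(j+1)\lambda_jt^j .$$
Since $\kappa_{t,\sigma}=(1-tx)^{-2}+(t+\sigma)x(1-tx)^{-3}$, we get
$$P(t)+\tfrac12(t\pm1)P'(t)\ge0\qquad(|t|\le\tfrac12).\tag{5}$$
Equivalently, $-2P/(1+t)\le P'\le2P/(1-t)$. It follows that $P\ge0$, that $(1-t)^2P$ is non-increasing, and that $(1+t)^2P$ is non-decreasing. Therefore
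$$0\le P\le4\lambda_0\quad\text{and}\quad|P'|\le16\lambda_0\qquad\text{on }[-\tfrac12,\tfrac12].\tag{6}$$
Bernstein's bound gives $|P'(t)|\le16\lambda_0e^{4m/R}$ for complex $|t|\le2/R$. Let $a_j$ be the coefficients of $\varphi$. By Cauchy's estimates,
$$j(j+1)|\lambda_j|\le16\lambda_0e^{4m/R}(R/2)^{j-1},\qquad|a_j|\le MR^{-j}.$$
Hence $\lambda(\varphi)\ge\lambda_0(1-16Me^{4m/R}/R)\ge0$, a contradiction.

It remains to bound the terms of order $j>m$. The $j$-th coefficient of $\kappa_{t,\sigma}$ has modulus at most $Cj^22^{-j}$. Also $|a_j|\le16^{-j}$, because $R\ge16M\ge16$. Summing over $j>m$ finishes the proof. □

### One cell

LEMMA 2. *Let $m$ be a sufficiently large integer and $R=16m/\log m$. Let $g$ be analytic on $|z-x_0|\le r$ and real on the real axis, with $g(x_0)>0$ and $|g|\le m^{1/4}g(x_0)$. Then $\frac12g(x_0)\le g\le2g(x_0)$ on the cell $|x-x_0|\le r/R$.*

*For every subinterval $I$ of the cell there are families $S$ and $O$ in the cone over $I$, with at most $2m+5$ triangles altogether and with disjoint interiors, such that on $I$ condition (1) holds and*
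$$s_O\le4e^{-m/2}g,\qquad s_{S'}\le Cm^{-1/4}g.$$

PROOF. After rescaling, $x_0=0$, $r=R$ and $g(0)=1$. Put $\eta=m^{-1/4}$, $\varepsilon=e^{-m/2}$ and $\varphi=(g-1+\eta)/\eta$. Then $\varphi(0)=1$, $|\varphi|\le2m^{1/2}$ and $e^{4m/R}=m^{1/4}$. So Lemma 1 applies for large $m$.

Since $m^22^{-m}=o(\varepsilon)$, there are at most $m+1$ disjoint needles in $u>1$ whose total profile $s$ satisfies
$$|g-(1-\eta)-s|\le\varepsilon,\qquad 0\le s\le17\eta\qquad\text{on }[-1,1].$$
In particular $\frac12\le g\le2$ there.

Work in the cone over $I$. Let $S$ consist of the central triangle $u^2\le1-\eta-\varepsilon$ and the parts of the needles in this cone. Let $O$ consist of the trapezoid $1-\eta-\varepsilon\le u^2\le1-\eta+\varepsilon$, whose profile is $2\varepsilon$. The trapezoid and each truncated needle split into at most two triangles. All the claims follow. □

### The whole line

We say that $g$ has a *polynomial exponent* if it is integrable and $g=e^{-Q}$ on $\mathbb R$, or $g=e^{-Q}$ on $[0,\infty)$ and $g=0$ elsewhere. Here $Q$ is a real polynomial of degree $p\ge1$.

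THEOREM 3. *For all large $n$ there are tables of size $n$ with*

(a) *$\varrho\le\exp(-c\sqrt{n\log n})$, if $g(x)=1/(1+x^2)$;*

(b) *$\varrho\le\exp(-c\,n^{1/3}\log^{2/3}n)$, if $g$ has a polynomial exponent.*

*Their triangles have disjoint interiors, and `trou` uses $1+O(n^{-1/12})$ uniform random numbers per variate on average.*

PROOF. (a) For real $x_0$ we have $|g|\le4g(x_0)$ on $|z-x_0|\le\frac12$. Hence Lemma 2 covers $[0,1]$ with $O(m/\log m)$ cells and $O(m^2/\log m)$ triangles.

The cone over $[0,1]$ has angle $\pi/4$. For any set $Z$, the quotient $s_Z(x)/g(x)$ equals $\int\mathbf 1_Z\,2r\,dr$ along the ray $v=xu$, where $r$ is the distance from the origin. Rotations therefore preserve the conclusions of Lemma 2, and four rotated copies form a table for $g$. It has $\varrho\le4e^{-m/2}$. Take $m=\lfloor c\sqrt{n\log n}\rfloor$.

(b) Let $b=Cm^{1/p}$, with $C$ so large that $b\,g(\pm b)\le e^{-m}$. On $|z|\le2b$ we have $|Q'|\le Cm^{1-1/p}$. Thus Lemma 2 applies to $e^{-Q}$ at every $x_0\in[-b,b]$, with $r=c\,m^{1/p-1}\log m$. The part of the support in $[-b,b]$ is covered by $O(bR/r)=O(m^2/\log^2m)$ cells. This takes $O(m^3/\log^2m)$ triangles.

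For large $m$ the function $x^2g(x)$ decreases on $[b,\infty)$, so $g(x)\le b^2g(b)/x^2$ there. The right side is the profile of a central triangle of area $b\,g(b)/2$, which we add to $O$. A left tail is treated in the same way. Then $\varrho\le Ce^{-m/2}$. Take $m=\lfloor c\,n^{1/3}\log^{2/3}n\rfloor$.

In both cases the quantity (3) is $1+O(m^{-1/4})$. □

### Other densities

Let $g$ be positive on an open interval and zero elsewhere. Let $f=g/\int g$ have distribution function $F$, and put $\mu=\min(F,1-F)/f$.

THEOREM 4. *Suppose that $\mathcal A_g$ is convex. Suppose also that there are $\theta,M>0$ such that, for every $x$ in the interval, $g$ extends analytically to $|z-x|\le\theta\mu(x)$ with $|g(z)|\le Mg(x)$. Then the conclusions of Theorem 3 hold with $\varrho\le\exp(-c(n\log n)^{1/3})$.*

PROOF. Start at the median and move to the right by the steps $x\mapsto x+\theta\mu(x)/R$. For large $m$, Lemma 2 applies to every step. Since $g$ stays within a factor $2$ of $g(x)$, the step removes between $\theta/(2R)$ and $2\theta/R$ of the remaining tail probability. In particular it stays inside the interval. After $O(mR)$ steps the tail has probability at most $e^{-m}$.

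The part of $\mathcal A_g$ over this tail is convex. It lies in a rectangle of at most twice its area, obtained by taking one side parallel to a diameter. Intersect the rectangle with the cone beyond the last step, triangulate the result, and add it to $O$.

Do the same to the left of the median. The table has size $O(m^2R)=O(m^3/\log m)$, and $\varrho\le Ce^{-m/2}$. Take $m=\lfloor c(n\log n)^{1/3}\rfloor$. □

*Remark 1.* The analytic hypothesis holds for the gamma, beta, $t$ and $F$ densities. Only the ends of the support need checking. Near a finite end $e$, the density is a power of $|x-e|$ times a non-vanishing analytic function, and $\mu\asymp|x-e|$. In a power tail it is a power of $|x|$ times a non-vanishing analytic function of $1/x$, and $\mu\asymp|x|$. In the gamma tail $\mu\asymp1$ and $g'/g$ is bounded. Parameters for which $\mathcal A_g$ is convex are listed in Leydold [1999, table 1].

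## 5. LOWER BOUNDS

Between two knots a profile is a rational function. We show that positivity forces this function to grow only polynomially in the upper half-plane. A very accurate approximation on the real line would make it follow $g$ far into that half-plane, where $g$ has a pole or becomes too large. The main difficulty is that the rational function changes at every knot.

### Two classical inequalities

The *Remez inequality* [Borwein and Erdélyi 1995] gives
$$\sup_I|q|\le(4|I|/|E|)^D\sup_E|q|$$
for a polynomial $q$ of degree at most $D$ and a subset $E$ of positive measure in an interval $I$.

We use the *two-constants theorem* [Ransford 1995] only in half discs. Let $\Phi$ be analytic on a closed half disc with $|\Phi|\le B$, and let $|\Phi|\le B\varepsilon$ on a boundary set $E$, where $\varepsilon\le1$. Then $|\Phi(z)|\le B\varepsilon^{\omega(z,E)}$, where $\omega$ is harmonic measure. In the upper half of the unit disc, $\omega(z,\cdot)$ has a density on $(-1,1)$ that is positive and continuous in both variables.

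From now on $J=(-1,1)$.

LEMMA 3. *Let $0<\gamma\le1$.*

(a) *A polynomial $q$ of degree at most $D$ satisfies $|q|\ge(\gamma/8)^D\sup_J|q|$ on $J$ outside a set of measure at most $\gamma$. If $q$ is monic, then $|q|\ge(\gamma/16)^D$ there.*

(b) *Let a rational function of degree at most $D$ be bounded by $\varepsilon$ on a subset of $J$ of measure $\gamma$. Then it is bounded by $\varepsilon(8/\gamma)^{2D}$ on $J$ outside a set of measure at most $\gamma$.*

(c) *Let $\beta\ge1$ and $\tau>0$. Let $G$ be analytic with $|G|\le1$ on $|z-b|\le3\gamma e^\beta$, where $b$ is real. If $|G|\le e^{-\tau}$ on a subset of $I=[b-3\gamma,b+3\gamma]$ of measure $\gamma$, then $|G|\le5e^{-\tau+4\tau/\beta}$ on $I$.*

PROOF. For (a), apply the Remez inequality to the set where the bound fails. A monic polynomial has $\sup_J|q|\ge2^{-D}$ by Chebyshev's theorem.

For (b), normalize the denominator to have supremum $1$ on $J$. By the Remez inequality the numerator is bounded by $\varepsilon(8/\gamma)^D$ on $J$. Now apply (a) to the denominator.

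For (c), the Taylor polynomial of $G$ at $b$ of degree $D=\lfloor\tau/\beta\rfloor$ differs from $G$ by at most $2e^{-\tau}$ on $I$. By the Remez inequality it is bounded by $3e^{-\tau}24^D$ on $I$, and $24<e^4$. □

### Continuation of a profile

Let $s$ be the profile of a finite family of triangles. For an open interval $I\subset J$ without knots, let $r_I$ be the rational function that equals $s$ on $I$. By (4), all its poles are real.

LEMMA 4. (a) *Let $I,I'$ be knot-free subintervals of an open interval $K\subset J$ that contains at most $d$ knots. Then $r_I$ has at most $4d$ poles in the closure of $K$, counted with multiplicity, and $r_I-r_{I'}$ has degree at most $8d$.*

(b) *If $\int_Js\le5$, then for non-real $z$*
$$|r_I(z)|\le\frac{C(1+|z|)^4}{|I|^2\,|\operatorname{Im}z|^3}.$$

PROOF. (a) A triangle without a knot in $K$ contributes the same function to $r_I$ and $r_{I'}$, and this function has no pole in the closure of $K$. There are at most $d$ other triangles. Each contributes a function of degree at most $4$ to $r_I$, and another to $r_{I'}$.

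(b) Choose $a$ in the middle half of $I$ with $s(a)\le10/|I|$. A real affine function $\ell$ that is non-negative on $I$ satisfies
$$\ell(a)\frac{|\operatorname{Im}z|}{|z-a|}\le|\ell(z)|\le\ell(a)\Big(1+\frac{4|z-a|}{|I|}\Big).$$
The left inequality follows by taking the imaginary part of $\ell(z)/(z-a)$. The right one follows from $|\ell'|\le4\ell(a)/|I|$. Apply these bounds to $\ell_1^{-2}$ and to the integrand in
$$\ell_1^{-2}-\ell_2^{-2}=\int_0^1\frac{2(\ell_2-\ell_1)}{(\ell_1+y(\ell_2-\ell_1))^3}\,dy .$$
The modulus at $z$ of each function in (4) is then at most its value at $a$ times
$$\Big(1+\frac{4|z-a|}{|I|}\Big)\frac{|z-a|^3}{|\operatorname{Im}z|^3}.$$
The values at $a$ are non-negative and add up to $s(a)$. □

### Joining the pieces

The next lemma replaces the piecewise rational profile by a single rational function. It puts no restriction on the number of triangles without a knot in $J$. Let $\Sigma$ be the segment $[-\frac12,\frac12]+\frac i2$.

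LEMMA 5. *There is an absolute constant $C_1$ with the following property. Let $g$ be analytic with $|g|\le2$ on $|z|\le1$. Let $s$ be the profile of a finite family of triangles with at most $k$ knots in $J$, where $k\ge1$. If*
$$\int_J|g-s|\le e^{-C_1k},$$
*then there is a rational function $r^*$ with*
$$|g-r^*|\le e^{-k}\ \text{ on }\Sigma,\qquad|r^*(z)|\le Ck^2(1+|z|)^4\ \text{ for }\operatorname{Im}z\ge\tfrac12.\tag{7}$$

PROOF. Put $\tau=C_1k$. The other constants in this proof do not depend on $C_1$. Note that $\int_Js\le5$.

*A binary tree.* Split $J$ at a median of its knots, or at its midpoint if it has none. Split the two open parts in the same way, and continue. Each of the $2^\nu$ intervals on level $\nu$ contains at most $k2^{-\nu}$ knots. Stop at level $N=16+\lceil\log_2k\rceil$, where no interval contains a knot.

For an interval $K$ of the tree, let $I(K)$ be the leaf reached by always passing to the longer child, with ties broken to the left. Then $|I(K)|\ge2^{-N}|K|$. Put $\varphi_K=g-r_{I(K)}$.

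Let $\gamma_\nu=e^{-\nu^3}$. With an absolute constant $C_2$ determined below, define
$$\tau_N=\tau-N^3,\qquad\tau_{\nu-1}=\tau_\nu-\frac{4\tau}{\nu^2}-C_2\big(N^3+k2^{-\nu}\nu^3\big)\quad(16<\nu\le N).$$
We have $\sum_{\nu>16}4/\nu^2\le\frac14$, $\sum_\nu2^{-\nu}\nu^3<\infty$ and $N^4\le Ck$. Hence $\tau/2\le\tau_\nu\le\tau$ for $16\le\nu\le N$, provided $C_1$ is large enough.

We claim that every $K$ on a level $\nu$ with $16\le\nu\le N$ satisfies
$$|\varphi_K|\le e^{-\tau_\nu}\quad\text{on $K$ outside a set of measure at most }\gamma_\nu.\tag{8}$$
For $\nu=N$ we have $\varphi_K=g-s$ on $K$, so (8) follows from $\int_J|g-s|\le e^{-\tau}$.

*The induction step.* Let $K$ be on level $\nu-1$, with longer child $K'$, shorter child $K''$ and splitting point $b$. Then $\varphi_K=\varphi_{K'}$. By symmetry assume that $K'$ is on the left. Put $\gamma=\gamma_\nu$ and $\delta=3\gamma e^{\nu^2}$. Then
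$$3\gamma\le\gamma+\delta\le\gamma_{\nu-1}.$$
If $|K''|\le\delta$, we add $K''$ to the exceptional set of $K'$ and are done.

Otherwise $[b-\delta,b+\delta]\subset K$. Put $d=\lceil k2^{1-\nu}\rceil$. Let $q$ be the monic polynomial whose zeros are the poles of $\varphi_{K'}$ in $[b-\delta,b+\delta]$. By Lemma 4(a) its degree is at most $4d$. Since $2\delta\le1$, we have $|q|\le1$ on the disc $|z-b|\le\delta$. On this disc consider the analytic function
$$G(z)=B^{-1}q(z)\Big(1-\frac{(z-b)^2}{\delta^2}\Big)^3\varphi_{K'}(z).$$
On the boundary circle the bracket has modulus $2|\operatorname{Im}z|/\delta$. Moreover $|I(K')|\ge2^{-N}\delta$. By Lemma 4(b) and the maximum principle, $|G|\le1$ if we take $B=C4^N\delta^{-5}$. Note that $0\le\log B\le CN^3$.

By (8) for $K'$, we have $|G|\le e^{-\tau_\nu}$ on a subset of $(b-3\gamma,b)$ of measure at least $\gamma$. Apply Lemma 3(c) with $\beta=\nu^2$, and then Lemma 3(a) to $q$. On $(b,b+3\gamma)$ the cubed bracket exceeds $\frac12$. So on this interval, outside a set of measure at most $\gamma$,
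$$|\varphi_{K'}|\le\varepsilon:=10B\,(16/\gamma)^{4d}\exp(-\tau_\nu+4\tau/\nu^2).$$
By (8) for $K''$, the same bound holds for $\varphi_{K''}$ on this interval outside another set of measure at most $\gamma$.

Hence $|\varphi_{K'}-\varphi_{K''}|\le2\varepsilon$ on a set of measure at least $\gamma$. By Lemma 4(a) this difference is rational of degree at most $8d$. Lemma 3(b) bounds it by $2\varepsilon(8/\gamma)^{16d}$ on $J$ outside a set of measure at most $\gamma$.

Together with (8) for both children, this gives $|\varphi_K|\le3\varepsilon(8/\gamma)^{16d}$ on $K$ outside a set of measure at most $3\gamma$. Since $d\le1+2k2^{-\nu}$ and $\log(1/\gamma)=\nu^3$, the bound is at most $e^{-\tau_{\nu-1}}$ for a suitable absolute $C_2$. This proves (8).

*Leaving the real axis.* Let $K$ be the longest interval on level $16$, and put $r^*=r_{I(K)}$. Then $|K|\ge2^{-15}$ and $|I(K)|\ge c/k$. Lemma 4(b) gives
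$$|r^*(z)|\le Ck^2(1+|z|)^4|\operatorname{Im}z|^{-3},$$
which implies the second bound in (7). By (8), $|g-r^*|\le e^{-\tau/2}$ on a set $E\subset J$ of measure at least $2^{-16}$.

Now let $q$ be the monic polynomial whose zeros are the poles of $r^*$ in $[-1,1]$. There are at most $4k$ of them. As before, the analytic function $q(z)(1-z^2)^3(g(z)-r^*(z))$ is bounded by $e^{Ck}$ in the unit disc. It is bounded by $e^{Ck-\tau/2}$ on $E$.

At least half of $E$ has distance at least $2^{-18}$ from $\pm1$. So in the upper half disc, $\omega(z,E)\ge c$ for $z\in\Sigma$. On $\Sigma$ we also have $|q|\ge2^{-4k}$ and $|1-z^2|\ge\frac12$. The two-constants theorem gives $|g-r^*|\le e^{Ck-c\tau}$ on $\Sigma$. This is at most $e^{-k}$ when $C_1$ is large. □

### The optimal rates

THEOREM 5. *For all large $n$, every family $S$ of at most $n$ triangles satisfies*

(a) *$\int|g-s_S|\ge\exp(-C\sqrt{n\log n})$, if $g(x)=1/(1+x^2)$;*

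(b) *$\int|g-s_S|\ge\exp(-C\,n^{1/3}\log^{2/3}n)$, if $g$ has a polynomial exponent.*

PROOF. For $R\ge1$, let $\Omega_R$ be the half disc $|z-\frac i2|\le2R$, $\operatorname{Im}z\ge\frac12$. Consider a point $z^*=R(\xi+i)$ with $-1\le\xi\le1$. Rescaling to the unit half disc shows that $\omega(z^*,\Sigma)\ge c/R$. Hence, if $\Phi$ is analytic on $\Omega_R$ with $|\Phi|\le B$, and $|\Phi|\le Be^{-k}$ on $\Sigma$, then
$$\log|\Phi(z^*)|\le\log B-ck/R.\tag{9}$$

(a) Put $R=\lceil\sqrt{n/\log n}\,\rceil$ and $k=\lceil A\sqrt{n\log n}\,\rceil$, where $A\ge3$ is a constant to be chosen. Divide $[-1,1]$ into $R$ equal intervals. One of them, with centre $x_0$, has at most $3n/R\le k$ knots in its interior. Put $\tilde g(z)=g(x_0+z/R)$. For large $n$ we have $|\tilde g|\le2$ in the unit disc.

Suppose that $\int|g-s_S|\le e^{-C_1k}/R$. After rescaling, Lemma 5 applies to $\tilde g$ and yields $r^*$. Since $1/\tilde g$ is a polynomial, the function $\Phi=1-r^*/\tilde g$ is analytic on $\Omega_R$. Also $|1/\tilde g|\le C$ there, so (7) allows us to take $B=n^4$ in (9) for large $n$.

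At the pole $z^*=R(i-x_0)$ of $\tilde g$ we have $\Phi(z^*)=1$. Thus
$$0\le4\log n-ck/R\le(4-cA/2)\log n,$$
which is false if $A$ is large enough. Therefore $\int|g-s_S|>e^{-C_1k}/R$, and (a) follows.

(b) Let $k$ be a large integer and $a=k^{1/p}$. The leading coefficient of $Q$ is positive. So on $[a,2a]$ we have $g\ge e^{-Ck}$ and $Q'\asymp k/a$. On $|z|\le3a$ we have $|Q''|\le Ck/a^2$.

Put $r=Aa(\log k)/k$. Fix the constant $A$ so that, for all $x_0\in[a,2a]$,
$$Q'(x_0)\,r=\alpha\log k\qquad\text{with }8\le\alpha\le C.$$
For a small constant $\varepsilon>0$, put $R=\varepsilon k/\log k$ and $h=r/R$. By Taylor's formula, uniformly for $|z|\le3R$ and $x_0\in[a,2a]$,
$$\tilde g(z):=\frac{e^{-Q(x_0+hz)}}{g(x_0)}=k^{-\alpha z/R}\exp\big(O(\log^2k/k)\big).\tag{10}$$
In particular $|\tilde g|\le2$ in the unit disc for large $k$.

Suppose that the interval $(x_0-h,x_0+h)$ contains at most $k$ knots, and that the integral of $|g-s_S|$ over it is at most $h\,g(x_0)e^{-C_1k}$. Lemma 5 then yields $r^*$ for $\tilde g$. Put $\Phi=\tilde g-r^*$. By (7) and (10), we may take $B=k^C$ in (9), with $C$ independent of $\varepsilon$.

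At $z^*=R(-1+i)$ we have $|\tilde g|\ge k^8/2$ and $|r^*|\le Ck^6$, so $|\Phi(z^*)|\ge1$. Thus $0\le(C-c/\varepsilon)\log k$. Fix $\varepsilon$ so small that this is false. It follows that every such interval with at most $k$ knots contributes more than
$$h\,g(x_0)e^{-C_1k}\ge e^{-Ck}$$
to $\int|g-s_S|$.

Finally, $[a,2a]$ contains $\lfloor a/(2h)\rfloor\ge ck^2/\log^2k$ disjoint intervals of length $2h$. Take $k=\lceil A'n^{1/3}\log^{2/3}n\rceil$, with $A'$ so large that $ck^3/\log^2k\ge3n$. Then one of these intervals contains at most $k$ knots, which proves (b). □

Theorems 3 and 5, together with (2), give our main result.

COROLLARY 1. *As $n\to\infty$,*
$$\log\frac1{\varrho_n^*(g)}\asymp\begin{cases}\sqrt{n\log n}&\text{for the Cauchy density,}\\[2pt] n^{1/3}\log^{2/3}n&\text{for every density with a polynomial exponent.}\end{cases}$$

*Remark 2.* Theorem 5 does not assume $s_S\le g$. It therefore also bounds the total variation error of a generator that returns $V/U$ from a mixture of $n$ triangles without any acceptance test. Theorem 3 shows that this bound is attained, up to the constant in the exponent. Geometrically, part (a) determines how nearly uniform the direction of a random point of $n$ triangles can be.

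## 6. POSSIBLE VARIANTS

### Set-up by linear programming

In Lemma 1 we may restrict $t$ to an equidistant grid on $[-\frac12,\frac12]$ with spacing at most $1/(100m^2)$, provided the constant $16$ is replaced by $20$. This change does not affect Lemma 2.

To see this, suppose that (5) holds on the grid, and let $H=\max|P|$ on $[-\frac12,\frac12]$. Then $|P'|\le4H$ on the grid. For polynomials of degree at most $m$ on this interval, Markov's inequality gives $\max|q'|\le2m^2\max|q|$. It shows first that $|P'|\le5H$, and then that the left side of (5) is at least $-H/20$ everywhere. So $P+H/20$ satisfies (5) on the whole interval. Applying (6) to it gives $H\le5\lambda_0$ and $|P'|\le20\lambda_0$. The rest of the proof is unchanged.

The weights for one cell are thus a basic feasible solution of a linear program with $m+1$ equations and $O(m^2)$ variables. Its input consists of Taylor coefficients of $g$. Unlike Leydold's, this set-up is not a black-box procedure. Our estimates are asymptotic, and we make no claim about running times at practical table sizes.

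### Avoiding thin triangles

An implementation can use the limits $\kappa_{t,\sigma}$ in place of the needles. The linear fractional function
$$y(x)=\frac{(1-t)(1+x)}{2(1-tx)}$$
maps $[-1,1]$ increasingly onto $[0,1]$, and $(y^2)'$ is proportional to $\kappa_{t,1}$. So for independent uniform random numbers $W_1,W_2$, the variate $y^{-1}(\max(W_1,W_2))$ has density proportional to $\kappa_{t,1}$. Reflection gives the case $\sigma=-1$.

Leydold's squeeze step applies a linear fractional function to one uniform random number. By Theorem 2, no table of such steps beats $n^{-2}$ for the Cauchy, normal or exponential density. Applying the same kind of function to the maximum of two uniform random numbers, in a vanishing fraction of the calls, is enough to reach the rates of Corollary 1.
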